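# The Price of a Fixed Order in Anonymous Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rows of a known binary matrix are assigned to $n$ users by a hidden random permutation, and an algorithm queries entries until it has found a 1 for every user. Any user may be queried, satisfied or not, and every query is charged. Uitto and Wattenhofer showed that one fixed order of the items comes within a factor of 20 of the optimal total number of queries. We ask how far this can be improved when the order is chosen optimally. For the total, we show that the factor cannot go below $\big(\sum_{i\ge1}\sqrt{i/(i+1)!}\big)^2\approx3.836$. For the expected maximum number of queries to one user, no constant suffices: the worst-case factor is $\Theta(\log n/\log\log n)$. More generally, for the expected $\ell_p$ norm of the query counts it is $\Theta(\bar p/\ln(1+\bar p))$, where $\bar p=\min\{p,\ln n\}$.

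## 1 Introduction

An algorithm that discovers its input gradually can let each answer influence the next question. Such algorithms are hard to describe and hard to compete against, so one would like to replace them by a fixed list of questions. The loss caused by this replacement is called the adaptivity gap.

Uitto and Wattenhofer [12] studied this gap for recommendations. An *anonymous* algorithm knows the preference vectors of $n$ users, but not who owns which vector, and must recommend to every user an item that she likes. An *oblivious* algorithm takes all users through the same list of items. They proved that the greedy list needs at most 20 times as many queries as the best anonymous algorithm.

This raises two questions. The first is how small the factor becomes for the *best* list. On the identity matrix, every list costs $n(n+1)/2$, while serving the users one by one and skipping exhausted items costs $n(n+3)/4$ in expectation. This suggests the answer 2. We construct inputs on which the loss of every list is at least $\Gamma-\varepsilon$, for any $\varepsilon>0$, where
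$$\Gamma=\Big(\sum_{i\ge1}\sqrt{\tfrac{i}{(i+1)!}}\Big)^2=3.836\ldots$$
We do not determine the exact constant.

The second question is whether a list can also match an anonymous algorithm in how it treats individual users. We settle this up to absolute constants for all $\ell_p$ norms of the query counts. The gap is $\Theta(\bar p/\ln(1+\bar p))$ with $\bar p=\min\{p,\ln n\}$. In particular, the constant-factor equivalence fails for the maximum, where the gap is $\Theta(\log n/\log\log n)$. The greedy list cannot give this upper bound, since for the maximum it can lose $\Omega(\log n)$ even against other lists. Our proof only shows that a good list exists.

The model of [12] lets an algorithm pick any user in each round. Our lower bounds use this freedom, spending a few fully charged queries to identify a user who has just been satisfied.

## 2 Related Work

Finding the best list for the total cost is the Min Sum Set Cover problem. Greedy is a 4-approximation [3], and any better constant is NP-hard to achieve [5]. Golovin, Gupta, Kumar and Tangwongsan [7] showed that greedy is an $O(p)$-approximation for the $\ell_p$ version. These results compare lists with lists, so their hard inputs do not separate the best list from an anonymous algorithm. Lists were proposed as a benchmark for recommendations in [11]. The closest work is [12], which gives the upper bound of 20 for $p=1$ and no lower bound on the gap.

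Our upper bound reduces the problem to finding a hidden matching by testing single pairs. Mande, Sanyal and Zamaraev [8] study the total query complexity of that task. Bounds on the conditional success probability of a test appear in [12] and, for card guessing, in [4]. We need an asymptotically exact estimate, which we obtain from a likelihood computation.

We borrow several techniques. Disjoint gadgets of polynomially decreasing sizes are a standard device in min-sum lower bounds, see for example [2]. Spread distributions come from work on sunflowers and thresholds [1, 6], and Lemma 7 is the minimum fragment argument of Park and Pham [9], stopped early. The entropy arguments in Lemmas 2 and 5 are in the spirit of correlation rounding [10], and Lemma 6 uses multiplicative weights.

## 3 Model

The input is a set $V$ of $n$ labelled binary *rows*, each with at least one 1. The columns are *items*. An item *covers* the rows that have a 1 in its column, and we identify it with this set of rows. A hidden, uniformly random bijection assigns each row to a user, its *owner*.

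An anonymous algorithm knows $V$ and may be randomized. In each round it picks a user and an item, and learns whether the item covers that user's row. It ends when every user has given a positive answer. The *load* $T_u$ is the number of queries made to user $u$. For $1\le p\le\infty$, let $\mathrm{ANON}_p$ be the infimum of $\mathbb E\|T\|_p$ over all anonymous algorithms.

Given an order of the items, the *cover time* of a row is the position of the first item that covers it. Let $\mathrm{OBL}_p$ be the minimum over all orders of the $\ell_p$ norm of the cover times. Clearly $\mathrm{OBL}_p\ge\mathrm{ANON}_p$.

**Definition 1.** *The gap $\mathrm{gap}_p(n)$ is the supremum of $\mathrm{OBL}_p/\mathrm{ANON}_p$ over all inputs with $n$ rows and any number of items.*

Throughout, $n\ge3$, $\bar p=\min\{p,\ln n\}$ and $a_+=\max\{a,0\}$. A *$\delta$-random* subset contains each element independently with probability $\delta$. Implied constants are absolute unless a subscript says otherwise.

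## 4 Inputs That Defeat Every Order

This section proves the two lower bounds. Our inputs have items that can cover any small part of a block of rows, but not the whole block. Such an item is enough for an anonymous algorithm that has already identified most owners in the block. It is of little use in a fixed order.

### 4.1 Schedules and Gadgets

A *schedule* consists of a set $[M]$ of *groups*, a set $[P]$ of *slots*, and a finite set $X$ of *types*, each with a function $k_x:[M]\to[P]$. The intention is that users in group $y$ are tested for type $x$ in slot $k_x(y)$. Define the capacity
$$c_x(y)=\frac{1+|\{y':k_x(y')\ge k_x(y)\}|}{M}\ \ge\ \frac2M .$$

Let $B\ge M^2\ln(PM^2|X|)$ be a multiple of $M$. The *gadget* with block size $B$ has a block of $B$ rows for each type. A nonempty set of rows is a *$(y,k)$-item* if it has at most $c_x(y)B$ rows from each block $x$ with $k_x(y)=k$, and no rows from other blocks. The gadget contains all $(y,k)$-items, for all $y$ and $k$.

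**Lemma 1.** *Let the input be a disjoint union of gadgets $G_1,G_2,\dots$ with the same schedule and at most $N$ rows each. There are an anonymous algorithm and random variables $L_i$ with $\mathbb EL_i\le P+1$ such that every owner of a row of $G_i$ has load at most $L_1+\dots+L_i+\lceil\log_2N\rceil$.*

*Proof.* Put the users into groups independently and uniformly at random. Go through the gadgets in order, within a gadget through the slots, and within a slot through the users not yet identified.

Consider a user of group $y$ in slot $k$. Let $A$ be the set of rows that lie in blocks $x$ with $k_x(y)=k$ and whose owners are not yet identified. Partition $A$ into as few $(y,k)$-items as possible, which is at most $M$, and query them. After a positive answer, identify the user's row by binary search. This is possible because nonempty subsets of items are items.

A user of group $y'$ who owns a row of type $x$ is identified in slot $k_x(y')$. Hence all rows of $A$ in block $x$ have owners in groups $y'$ with $k_x(y')\ge k_x(y)$. The number of rows in the block with such owners is binomial with parameters $B$ and $c_x(y)-1/M$. By Hoeffding's inequality, the probability that it exceeds $c_x(y)B$ for some pair $(x,y)$ in $G_i$ is at most $M|X|e^{-2B/M^2}\le1/(PM)$. In that event let $L_i=PM$. Otherwise every nonempty $A$ is a single item, and we let $L_i=P$. □

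### 4.2 Two Slots

**Theorem 1.** *For all $1\le p\le\infty$, $\mathrm{gap}_p(n)=\Omega(\bar p/\ln(1+\bar p))$.*

*Proof.* For an integer $d\ge1$, let $M=4d^2$ and $P=2$, and let the types be the $d$-element subsets of $[M]$. Put $k_x(y)=2$ if $y\in x$, and $k_x(y)=1$ otherwise. With the smallest admissible $B$, the gadget has $N\le\exp(cd\ln(d+1))$ rows for an absolute constant $c$.

No $d$ items cover this gadget. Indeed, some type $x$ contains the groups of all slot-1 items among them, and these items miss block $x$. The slot-2 items cover at most a fraction $d(d+1)/M\le1/2$ of that block.

Choose the largest $d$ with $cd\ln(d+1)\le\bar p/2$. If there is none, then $\bar p=O(1)$ and the claim is trivial. Otherwise $d=\Omega(\bar p/\ln(1+\bar p))$ and $N\le e^{\bar p/2}\le\sqrt n$. Take $R=\lfloor n/N\rfloor\ge N$ disjoint copies of the gadget. Add $n-RN$ rows that are covered only by one new item.

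An anonymous algorithm can ask everyone about the new item and then apply Lemma 1 to the unsatisfied users. Hence
$$\mathrm{ANON}_p\le n^{1/p}(1+3R+\lceil\log_2N\rceil)\le5Rn^{1/p}.$$
In any order, at least $R/2$ copies receive at most $d$ of the first $\lfloor Rd/2\rfloor$ items. Thus $\mathrm{OBL}_p\ge(Rd/2)(R/2)^{1/p}$. Since $R\ge n/(2N)$, the ratio is at least $(d/10)(4N)^{-1/p}=\Omega(d)$. □

### 4.3 A Tree of Slots

For $p=1$ we need to know how much of a gadget any given number of items can cover. Let $g$ be the piecewise linear function with $g(i)=1/(i+1)!$ at the integers $i\ge0$. Its decrements
$$a_i=g(i-1)-g(i)=\frac{i}{(i+1)!}$$
are decreasing, so $g$ is convex. For independent uniform variables $\xi_j$ on $[0,1]$, the volume of the simplex gives
$$\mathbb E(1-\xi_1-\dots-\xi_i)_+=\mathbb P[\xi_0+\dots+\xi_i\le1]=g(i).\tag{1}$$

**Lemma 2.** *For every $\varepsilon>0$ there is a schedule with $P\ge1/\varepsilon$ such that, in each of its gadgets, any $s$ items leave at least a fraction $g(s/P)-\varepsilon$ of the rows uncovered.*

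*Proof.* Let $M\ge16$. The slots are the words in $[M]^h$ in lexicographic order, so $P=M^h$. A type consists of a position $j\in[h]$, words $z^0,z^1,\dots,z^M$, and a permutation $\rho$ of $[M]$. Put
$$k_x(y)=\big(z^0_{<j},\ \rho(y),\ z^y_{>j}\big).$$
Then $c_x(y)=(M+2-\rho(y))/M$.

Assign each of the $s$ items to a pair $(y,k)$ for which it is a $(y,k)$-item. Let $\mu_y(k)$ be the number assigned to $(y,k)$, truncated at $M$. The uncovered fraction of block $x$ is at least
$$\Big(1-\sum_y\mu_y(k_x(y))\,c_x(y)\Big)_+.\tag{2}$$
Truncation is harmless because (2) vanishes when a multiplicity equals $M$. We now average (2) over a uniformly random type.

First we make the multiplicities independent of $\rho$. For a uniform word $Z$, the chain rule for mutual information gives
$$\sum_j I(\mu_y(Z);Z_j\mid Z_{<j})\le\ln(M+1).$$
By the inequalities of Pinsker and Jensen, the laws of $\mu_y(Z)$ given $Z_{\le j}$ and given $Z_{<j}$ have total variation distance at most $\sqrt{\ln(M+1)/(2h)}$, on average over $j$ and $Z$.

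Given $j$, $z^0$ and $\rho$, the multiplicities in (2) are independent. Replace them by conditionally independent variables $\nu_y$, where $\nu_y$ has the law of $\mu_y(Z)$ given $Z_{<j}=z^0_{<j}$. This changes the mean of (2) by at most $M\sqrt{\ln(M+1)/(2h)}$. The vector $(\nu_y)$ is independent of $\rho$, and its sum $\nu$ has mean at most $s/P$.

Next, generate $\rho$ by ranking independent uniform variables $\xi_1,\dots,\xi_M$ in decreasing order. Given $\xi_y$, the variable $Mc_x(y)-2$ is binomial with parameters $M-1$ and $\xi_y$. Hence
$$\mathbb E|c_x(y)-\xi_y|\le\frac2M+\frac1{2\sqrt M}\le\frac1{\sqrt M}.$$
By convexity, replacing $\nu_y\xi_y$ by a sum of $\nu_y$ independent uniform variables cannot increase $\mathbb E(1-\sum_y\nu_y\xi_y)_+$. So, by (1), the mean of the modified expression given $(\nu_y)$ is at least $g(\nu)-\nu/\sqrt M$. It is also nonnegative, and $\min\{g(\nu),\nu/\sqrt M\}\le M^{-1/4}$.

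Finally, $\mathbb Eg(\nu)\ge g(s/P)$ because $g$ is convex and decreasing. The uncovered fraction is therefore at least
$$g(s/P)-M^{-1/4}-M\sqrt{\ln(M+1)/(2h)}.$$
It remains to choose $M$ large and then $h$ large. □

**Theorem 2.** *For every $\varepsilon>0$ there are arbitrarily large inputs with $\mathrm{OBL}_1\ge(\Gamma-\varepsilon)\,\mathrm{ANON}_1$. They have $O_\varepsilon(n)$ items, each covering $O_\varepsilon(1)$ rows.*

*Proof.* Fix integers $r$ and $J$. Take the schedule of Lemma 2 with error $g(r)$, and an admissible block size $B$. For each $j\in[J]$, take $R$ gadgets of *level* $j$, with block size $B(J!)^2/j^2$. Each has $N/j^2$ rows, where $N=B|X|(J!)^2$. For $R\ge\lceil\log_2N\rceil$, Lemma 1 with the levels in increasing order gives
$$\mathrm{ANON}_1\le\sum_{j=1}^J\frac{RN}{j^2}\big(jR(P+1)+R\big)\le R^2N\big((P+1)(1+\ln J)+2\big).$$

Now fix an order. To each gadget of level $j$ attach $r$ *jobs*, with weights $a_1/j^2,\dots,a_r/j^2$. If the gadget has received $\lambda P$ items, say that its $i$-th job has progress $\phi_i=\min\{1,(\lambda-i+1)_+\}$. Then $\sum_i\phi_i\le\lambda$. By Lemma 2, the uncovered fraction of the gadget is at least
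$$(g(\lambda)-g(r))_+=\sum_{i\le r}a_i(1-\phi_i).$$

Let $F(z)$ be the number of jobs of weight at least $z$. After $\tau$ items, the total progress is at most $\tau/P$, so at least $N\int_0^\infty(F(z)-\tau/P)_+\,dz$ rows are uncovered. Summing over $\tau\ge0$ gives
$$\mathrm{OBL}_1\ge\frac{NP}2\int_0^\infty F(z)^2\,dz .$$
Let $\gamma=\sum_{i\le r}\sqrt{a_i}$. For $J^{-2}\le z\le1$ we have $F(z)=R\sum_{i\le r}\lfloor\sqrt{a_i/z}\rfloor$, and hence $F(z)^2\ge R^2(\gamma^2/z-2r\gamma/\sqrt z)$. Therefore
$$\mathrm{OBL}_1\ge R^2NP(\gamma^2\ln J-2r\gamma).$$

As $J\to\infty$, the ratio of the two bounds tends to $\gamma^2P/(P+1)$, which tends to $\Gamma$ as $r\to\infty$. Once $r$ and $J$ are fixed, the gadgets have constant size and $R$ can be arbitrarily large. □

## 5 Covering a Random Set of Rows

We turn to the upper bound that matches Theorem 1. Sections 5 and 6 establish the following statement.

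**Theorem 3.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$ and $t\ge1$, and let $S\subseteq V$ have $s\ge\Lambda^{18}$ rows. Suppose that for some anonymous algorithm, with probability at least $1/2$, at most $s/\Lambda^4$ users have load above $t$. Then $O(t\ln\Lambda/\ln\ln\Lambda)$ items cover all but at most $s/\Lambda$ rows of $S$.*

We assume these hypotheses in both sections, and take $\Lambda_0$ as large as the estimates require. A *bundle* is a set of at most $t$ items, and
$$\delta=(\ln\Lambda)^{-1/3}.$$
In this section we show that a $\delta$-random subset of $S$ is often almost covered by one bundle.

### 5.1 Probes

Fix the coins of the algorithm and the owners of the rows outside $S$ so that the probability in the hypothesis is still at least $1/2$. The other $s$ users are matched to $S$ uniformly at random. From now on we consider only these users.

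A *probe* $(u,v)$ tests whether $u$ owns $v$, and is either a *hit* or a *miss*. A user or row is *alive* until it takes part in a hit. We simulate a query of item $b$ to an alive user $u$ as follows. In a fixed order, probe $(u,v)$ for the alive rows $v\in b\cap S$ not yet probed with $u$, and stop at a hit. This determines the answer, and the answers to all other queries are already known. There are exactly $s$ hits. Every row probed with $u$ is covered by an item that was recommended to $u$.

Let $\alpha_i$ be the probability that probe $i$ is a hit, given the earlier outcomes. For an alive user or row $w$, let $z_w$ be the product of $1/(1-\alpha_i)$ over the probes so far that involve $w$. After its hit, let $z_w=0$. Then $z_w$ is a nonnegative supermartingale starting at 1, and its steps with $\alpha_i<1$ are martingale steps. In particular,
$$\mathbb P[z_w\text{ ever exceeds }a]\le1/a.\tag{3}$$
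In a term indexed by a probe, $z_u$ and $z_v$ denote the values for its user and row just before that probe. Put $\beta_i=z_uz_v/s$. The next lemma says that this product estimates $\alpha_i$ well, whatever the algorithm does.

**Lemma 3.** *We have $Q:=\mathbb E\sum_i\alpha_i^2=O(s^{2/3})$ and $\mathbb E\sum_i|\alpha_i-\beta_i|=O(s^{5/6})$.*

*Proof.* Counting hits gives $\mathbb E\sum\alpha_i=s$. Until $(u,v)$ is probed, each probe changes at most one factor of $z_uz_v$, so this product is a supermartingale up to that moment. Summing over the $s^2$ pairs gives $\mathbb E\sum\beta_i\le s$.

Let $H=\sum_{\text{misses}}\ln\frac1{1-\alpha_i}$. Every complete run has probability $1/s!$, so $\sum_{\text{hits}}\ln\alpha_i=H-\ln s!$. Every miss involves one user and one row, each of which is later hit exactly once. So $\sum_{\text{hits}}\ln\beta_i=2H-s\ln s$. As $s!\ge(s/e)^s$, we get
$$\sum_{\text{hits}}\ln(\alpha_i/\beta_i)\le s-H.$$
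Moreover, $\mathbb EH\ge\mathbb E\sum(1-\alpha_i)\alpha_i=s-Q$. With $d_i=\alpha_i\ln(\alpha_i/\beta_i)-\alpha_i+\beta_i$, it follows that
$$\mathbb E\sum_id_i\le Q.$$

The inequality $\ln x\le x-1$ at $x=\sqrt{\beta_i/\alpha_i}$ gives $d_i\ge(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$, which also holds when $\alpha_i=0$. If $\alpha_i\ge e^3\beta_i$, then $d_i\ge2\alpha_i^2$. So in all cases $\alpha_i^2\le d_i/2+\alpha_i\min\{1,e^3\beta_i\}$. Summing and rearranging,
$$Q\le2\,\mathbb E\sum_{\text{hits}}\min\{1,e^3\beta_i\}.$$
By (3), the expected number of hits with $z_u>s^{1/3}$ or $z_v>s^{1/3}$ is at most $2s^{2/3}$. All other hits have $\beta_i\le s^{-1/3}$. Hence $Q=O(s^{2/3})$. By Cauchy–Schwarz,
$$\mathbb E\sum|\alpha_i-\beta_i|\le\Big(\mathbb E\sum d_i\Big)^{1/2}\Big(2\,\mathbb E\sum(\alpha_i+\beta_i)\Big)^{1/2}\le\sqrt{4sQ}.\qquad\square$$

### 5.2 Long-Lived Rows

Call $D\subseteq S$ *good* if there are an *exceptional* set of at most $s/\Lambda^2$ rows and a distribution on bundles such that every non-exceptional row of $D$ is left uncovered with probability at most $4\delta$. For each good $D$, fix one such set and distribution.

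**Lemma 4.** *A $\delta$-random subset of $S$ is good with probability at least $1/3$.*

*Proof.* Generate the run from independent uniform variables $\zeta_v\in[0,1]$, $v\in S$. Probe $i$ at row $v$ is declared a hit if $\zeta_v>(1-\alpha_i)/z_v$. Given the history, the variable $\zeta_v$ of an alive row is uniform on $[0,1/z_v]$, so the run has the correct law. The set $D=\{v:\zeta_v\le\delta\}$ is $\delta$-random. For $v\in D$, telescoping gives
$$\sum_{i\text{ at }v}\alpha_i/z_v>1-\zeta_v\ge1-\delta.\tag{4}$$

Next we give weights to the users. Let $\theta=\Lambda^3$. *Freeze* user $u$ just before her first probe with $z_u>\theta(1-\alpha_i)$. That probe and her later probes are *late*, and all other probes are *early*. The process $z_u$ stopped at freezing is a martingale with values in $[0,\theta]$. Its final value is the weight $w_u$.

Freezing requires $z_u>\theta/2$ or $\alpha_i>1/2$, and each frozen user has exactly one late hit. By (3),
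$$\mathbb E\sum_{i\text{ late}}\alpha_i\le2s/\theta+4Q.$$
Put
$$\Delta=\sum_u(w_u-1),\qquad\Delta_v=\sum_{i\text{ early at }v}(w_u-z_u).$$
Each of these is a sum of predictably selected increments of the stopped processes. A probe changes only one of those processes, so all increments are orthogonal. Hence $\mathbb E\Delta^2$ and $\mathbb E\Delta_v^2$ are at most $\sum_u\mathbb E(w_u-1)^2\le s\theta$. Define
$$e_v=\frac{|\Delta|+|\Delta_v|}s+\sum_{i\text{ at }v}|\alpha_i-\beta_i|+\sum_{i\text{ late at }v}\alpha_i .$$
Lemma 3 and $s\ge\Lambda^{18}$ give $\mathbb E\sum_ve_v=O(s/\Lambda^3)$. Since $z_u=s\beta_i/z_v$ and $z_v\ge1$, inequality (4) shows that for $v\in D$,
$$\sum_{u\text{ never probed with }v}w_u\ \le\ s+\Delta-\Delta_v-s\sum_{i\text{ early at }v}\frac{\beta_i}{z_v}\ \le\ s(\delta+e_v).\tag{5}$$

Declare $v$ exceptional if $e_v>\delta$. By the hypothesis and the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2-O(1/(\delta\Lambda))\ge1/3$:

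- at most $s/\Lambda^4$ users have load above $t$;
- at most $s/\Lambda^2$ rows are exceptional;
- $\Delta\ge-s/4$.

In this event, the users with load at most $t$ have total weight at least $3s/4-s/\Lambda\ge s/2$. Pick one of them with probability proportional to her weight, and take the items recommended to her. By (5), this bundle misses a given non-exceptional row of $D$ with probability at most $4\delta$. □

## 6 Covering Almost All Rows

Within a good set, each further bundle reduces the number of uncovered non-exceptional rows by a factor $4\delta$. But a good set is typically only a $\delta$ fraction of $S$, and treating $1/\delta$ such sets separately is too expensive. Instead, we first leave a remainder so unpredictable that one of its outcomes almost fits into a single good set.

### 6.1 An Unpredictable Remainder

In one *trial*, draw a $\delta$-random set $D$ conditioned on being good, and then draw a bundle from its distribution. Let $L$ be the set of rows of $S$ that are neither exceptional nor covered by the bundle.

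**Lemma 5.** *For every ordering $v_1,\dots,v_s$ of $S$ there is a set $C\subseteq S$, determined by the outcome of the trial, such that*

*(a) $\mathbb E|C\cap\{v_1,\dots,v_\ell\}|\le\sqrt\delta\,\ell+9/\delta$ for all $\ell$;*

*(b) $\mathbb E\big[\mathbf 1[A\subseteq L]\,(1-\delta/4)^{-|A\setminus C|}\big]\le1$ for all $A\subseteq S$.*

*Proof.* Let $D_i$ and $Y_i$ be the indicators of $v_i\in D$ and $v_i\in D\cap L$. By Lemma 4, $\mathbb P[Y_i=1]\le3\delta\cdot4\delta=12\delta^2$. Let $f_i$ and $y_i$ be the conditional means of $D_i$ and $Y_i$ given $(D_{<i},Y_{<i})$. Put $v_i$ into $C$ if $f_i<\delta/2$ or $y_i>\delta/4$.

If $v_i\notin C$, then $D_i-Y_i=1$ with conditional probability at least $\delta/4$. So the partial products of
$$\prod_{v_i\in A}(1-D_i+Y_i)(1-\delta/4)^{-\mathbf 1[v_i\notin C]}$$
form a supermartingale. Since $v_i\in L$ implies $D_i=Y_i$, this proves (b).

For (a), write $\mathrm{Ent}$ for entropy and $\mathrm{kl}$ for the relative entropy of Bernoulli laws. The chain rule gives
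$$\sum_{i\le\ell}\mathrm{Ent}(D_i\mid D_{<i},Y_{<i})\ge\mathrm{Ent}(D_{\le\ell})-\sum_{i\le\ell}\mathrm{Ent}(Y_i).$$
The law of $D_{\le\ell}$ has density at most 3, and hence relative entropy at most $\ln3$, with respect to the $\delta$-random law. Subtracting both sides above from the cross entropy of these two laws yields
$$\sum_{i\le\ell}\mathbb E\,\mathrm{kl}(f_i\,\|\,\delta)\le\ln3+\sum_{i\le\ell}\mathrm{Ent}(Y_i)\le\ln3+O(\ell\delta^2\ln(1/\delta)).$$
If $f_i<\delta/2$, then $\mathrm{kl}(f_i\|\delta)\ge(\delta-f_i)^2/(2\delta)\ge\delta/8$. Also, $\mathbb P[y_i>\delta/4]\le48\delta$. So the expectation in (a) is at most $8\ln3/\delta+O(\ell\delta\ln(1/\delta))$, which suffices for small $\delta$. □

Let $K=\lceil14\ln\Lambda/\ln\ln\Lambda\rceil$. Since $2\sqrt\delta\le(\ln\Lambda)^{-1/7}$, we have
$$(4\delta)^K\le(2\sqrt\delta)^K\le\Lambda^{-2}.\tag{6}$$
A random set $W$ is *$r$-spread* if $\mathbb P[A\subseteq W]\le r^{|A|}$ for all $A$.

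**Lemma 6.** *Let $r=2e^{-1/(4\delta)}$. There is an $r$-spread random set $W\subseteq S$ such that, for each of its outcomes, some $K$ bundles cover all but at most $s/(2\Lambda)$ rows of $S\setminus W$.*

*Proof.* Perform $K$ independent trials. The *score* $\sigma(v)$ is the number of trials so far in which $v\notin C$. Before each trial, order the rows by increasing score, and define $C$ from this order by Lemma 5.

Let $\Phi=\sum_v\delta^{\sigma(v)}$. Its terms are at most 1 and nonincreasing along the order. By (a) and summation by parts, the terms with $v\in C$ have conditional expected sum at most $\sqrt\delta\,\Phi+9/\delta$. The trial multiplies all other terms by $\delta$. So the next value of $\Phi$ has conditional mean at most $2\sqrt\delta\,\Phi+9/\delta$. By (6), the final value has mean at most $s/\Lambda^2+18/\delta\le2s/\Lambda^2$.

Call a row *low* if its final score is below $\delta^{-2}$. Since $\delta^{-2}\ln(1/\delta)=o(\ln\Lambda)$, the expected number of low rows is at most $s\Lambda^{-2+o(1)}$. Hence the event $\mathcal E$ that at most $s/(3\Lambda)$ rows are low has probability at least $1/2$.

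Let $W$ consist of the rows that are not low and lie in $L$ in every trial. Applying (b) to the trials in turn gives
$$\mathbb P[A\subseteq W]\le(1-\delta/4)^{|A|/\delta^2}\le e^{-|A|/(4\delta)}.$$
Conditioned on $\mathcal E$, the set $W$ is therefore $r$-spread. An uncovered row outside $W$ is low or is exceptional in some trial. There are at most $s/(3\Lambda)+Ks/\Lambda^2\le s/(2\Lambda)$ such rows. □

### 6.2 Fitting the Remainder into a Good Set

The next proof follows Park and Pham [9]. We include it because we need an approximate form of their conclusion.

**Lemma 7.** *Let $W\subseteq S$ be $r$-spread, and let $k\ge1$ be an integer with $2^k\le s$ and $4rk\le\delta$. With probability at least $1-4rk^2/\delta$, a $\delta$-random set contains all but at most $s/2^k$ rows of some outcome of $W$.*

*Proof.* Let $\rho=\delta/k$ and $\ell_i=s/2^i$. Let $D^1,\dots,D^k$ be independent $\rho$-random sets. Their union can be coupled to lie inside a $\delta$-random set.

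Let $\mathcal H_0$ be the support of $W$. For each $A\in\mathcal H_{i-1}$, choose a smallest set of the form $A'\setminus D^i$ with $A'\in\mathcal H_{i-1}$ and $A'\subseteq A\cup D^i$. This *fragment* is a subset of $A$. Put it into $\mathcal H_i$ if its size is at most $\ell_i$, and into $\mathcal B_i$ otherwise.

Every member of $\mathcal H_k$ has the form $A\setminus\bigcup_iD^i$ with $A\in\mathcal H_0$, so we are done if $\mathcal H_k\ne\emptyset$. Otherwise every outcome of $W$ contains a member of some $\mathcal B_i$, and spreadness forces
$$\sum_i\sum_{F\in\mathcal B_i}r^{|F|}\ge1.\tag{7}$$

Condition on $\mathcal H_{i-1}$. For each set $Z$ that contains a member of $\mathcal H_{i-1}$, fix one such member $A_Z$. If $F$ is a fragment and $Z=D^i\cup F$, then minimality gives $F=A_Z\setminus D^i\subseteq A_Z$. So each $Z$ arises from at most $2^{\ell_{i-1}}=4^{\ell_i}$ pairs $(D^i,F)$. Also, $\mathbb P[D^i=Z\setminus F]\le\rho^{-|F|}\,\mathbb P[D^i=Z]$. Summing over $Z$,
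$$\mathbb E\sum_{F\in\mathcal B_i}r^{|F|}\le(4r/\rho)^{\ell_i}\le4r/\rho.$$
By Markov's inequality, (7) has probability at most $4rk^2/\delta$. □

*Proof of Theorem 3.* Apply Lemma 7 to the set $W$ of Lemma 6, with $k=\lceil2\log_2\Lambda\rceil$. Since $r=2\exp(-(\ln\Lambda)^{1/3}/4)$, the failure probability is below $1/3$. By Lemma 4, there are a good set $D$ and an outcome $W$ with $|W\setminus D|\le s/\Lambda^2$.

By (6), $K$ independent bundles from the distribution of $D$ leave at most $2s/\Lambda^2$ rows of $D$ uncovered in expectation. Fix a choice that achieves this, and add the $K$ bundles from Lemma 6. These at most $2Kt$ items leave at most $s/(2\Lambda)+3s/\Lambda^2\le s/\Lambda$ rows of $S$ uncovered. □

## 7 Building the Order

It remains to apply Theorem 3 repeatedly and add up the cover times.

**Theorem 4.** *For all $1\le p\le\infty$ and $n\ge3$,*
$$\mathrm{gap}_p(n)=\Theta\Big(\frac{\bar p}{\ln(1+\bar p)}\Big).$$
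*In particular, $\mathrm{gap}_\infty(n)=\Theta(\log n/\log\log n)$.*

*Proof.* The lower bound is Theorem 1. For $p\ge\ln n$, the $\ell_p$ and $\ell_{\ln n}$ norms differ by a factor of at most $e$, so we may assume $p\le\ln n$. Put $\Lambda=\max\{\Lambda_0,e^p\}$ and $\kappa=\ln\Lambda/\ln\ln\Lambda=O(p/\ln(1+p))$.

Fix an anonymous algorithm with finite expected cost. Let $\tau_q$ be twice the expectation of its $q$-th largest load. Then $\tau_1\ge\dots\ge\tau_n\ge2$, and Jensen's inequality gives $\|\tau\|_p\le2\,\mathbb E\|T\|_p$. By Markov's inequality, with probability at least $1/2$ fewer than $q$ users have load above $\tau_q$.

We build the order in stages $0,\dots,I$. Let $s_i$ be the number of rows uncovered before stage $i$, and let $n_i$ be the number of items that the stage appends. While $s_i\ge\Lambda^{18}$, apply Theorem 3 to the uncovered rows with $t=\tau_{q_i}$, where $q_i=\lceil s_i/\Lambda^4\rceil$. This gives $n_i=O(\kappa\tau_{q_i})$ and $s_{i+1}\le s_i/\Lambda$.

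The last stage begins when $s_I<\Lambda^{18}$. While the number $s$ of uncovered rows is at least $\Lambda_0^{18}$, apply Theorem 3 with $t=\tau_1$ and with $s^{1/18}$ in place of $\Lambda$. Each application multiplies $\ln s$ by at most $17/18$, so the bounds on the numbers of items decrease geometrically. Cover the final $O(1)$ rows with one item each. In total, $n_I=O(\kappa\tau_1)$.

At most $s_i$ rows are first covered in stage $i$, and their cover times are at most $n_0+\dots+n_i$. Put $b_i=n_is_i^{1/p}$. Since $s_{i+1}\le e^{-p}s_i$,
$$s_i^{1/p}(n_0+\dots+n_i)\le\sum_{j\le i}e^{-(i-j)}b_j .$$
The triangle inequality now gives $\mathrm{OBL}_p\le2\|b\|_p$.

Each $q_i$ is at most half of its predecessor, so the intervals $(q_i/2,q_i]$ with $i<I$ are disjoint. Hence
$$\sum_{i<I}s_i\tau_{q_i}^p\le\Lambda^4\sum_{i<I}q_i\tau_{q_i}^p\le2\Lambda^4\|\tau\|_p^p .$$
Also, $s_I\tau_1^p\le\Lambda^{18}\|\tau\|_p^p$. As $\Lambda^{1/p}=O(1)$, we conclude that
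$$\mathrm{OBL}_p\le O(\kappa)\,(3\Lambda^{18})^{1/p}\,\|\tau\|_p=O(\kappa)\,\mathbb E\|T\|_p .\qquad\square$$
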